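# AN EQUIVALENT KERNEL FOR LEAST SQUARES SPLINES WITH UNRESTRICTED KNOTS

Claude

*Autonomous unpublished manuscript*

*AMS subject classification.* Primary 62G08; secondary 41A15.

*Key words and phrases.* Nonparametric regression, spline projection kernel, discrepancy, Lebesgue function.

## Abstract

We compare the weight function of a least squares spline of fixed order $r\ge2$ with the kernel of the $L_2$ projection onto the same spline space, weighted by a continuous positive density. For a design with discrepancy $D$, the two differ at $(s,t)$ by at most $CD/(h(s)h(t))$, provided the local knot spacings $h(s),h(t)$ exceed a fixed multiple of $D$. Nothing is assumed about the other knots: the mesh ratio is unrestricted, knot intervals may be empty, and the design matrix may be rank deficient. We characterize the designs for which such bounds hold over all knots, and give a version for random designs.

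For the equally spaced midpoint design we obtain three further results. Where the knots are simple and locally have equal spacing $h\ge r/n$, the scaled error is $O((nh)^{-r})$ plus an exponentially small term, and the leading term is explicit. For $r/n\le h(s)\le1/2$, the worst-case sum of absolute weights has exact order $1+1/(\sqrt n\,h(s))$. This sum is bounded uniformly over simple knots with all spacings at least $(1+\epsilon)/n$, for fixed $\epsilon>0$ and large $n$.

## 1. Introduction

Let
$$Y_i=g(t_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
where $t_i\in[0,1]$ and the errors are uncorrelated with mean zero and variance $\sigma^2$. A spline fitted to these data by least squares has the form
$$\hat g(s)=\frac1n\sum_{i=1}^nK^{LSS}(s,t_i)Y_i.\tag{1.1}$$
An equivalent kernel is an approximation to the weight function that depends on the design only through its limiting density. Silverman (1984) found one for the smoothing spline. Huang and Studden (1992) showed that for the least squares spline it is the kernel $K$ of the $L_2$ projection onto the spline space. They considered cubic splines, a uniform design and equal knot spacing $h$, with $h\to0$ and $nh\to\infty$. Their Theorem 3.2 states that
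$$h\,|K^{LSS}(s,t)-K(s,t)|=O\big(1/(nh)\big),\tag{1.2}$$
and their Theorem 3.1 replaces $K$ in the interior by the projection kernel on the line.

Schwarz and Krivobokova (2016) obtained explicit kernels of every order for equally spaced knots and observations. Unequal knots are treated by Zhou, Shen and Wolfe (1998), J.Z. Huang (2003) and Cattaneo, Farrell and Feng (2020). Their uniform norm estimates assume that the knot intervals have comparable lengths and that each contains a growing number of observations. For the continuous problem no condition on the knots is needed. Shadrin (2001) proved that the $L_2$ projection is bounded in the uniform norm independently of the knots, and Passenbrunner and Shadrin (2014) gave sharp decay estimates for its kernel. Keryan and Passenbrunner (2020) extended Shadrin's theorem to continuous weights by perturbation.

A design measure is not a small perturbation of a density on knot intervals that hold few observations or none. The purpose of this paper is to show that (1.2) holds in spite of such intervals. For the midpoint design $t_i=(i-\frac12)/n$, for example, we prove
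$$|K^{LSS}(t_i,t_j)-K(t_i,t_j)|\le\frac{C_r}{n\,h(t_i)h(t_j)}\tag{1.3}$$
for every $n$, every knot sequence and all $i,j$. Here $h(\cdot)$ is the local spacing defined in section 2. The proof does not invert the empirical Gram matrix. It separates the B-splines whose coefficients are controlled by the data from a remainder, of which only the values at the design points are needed.

Section 2 collects properties of the projection kernel. Section 3 contains the main theorem, its converse, and a higher order expansion for locally equal spacing. Section 4 treats the variance and the sum of absolute weights. Remarks follow in section 5, and the longer proofs are in the appendices.

## 2. The projection kernel for arbitrary knots

Fix an order $r\ge2$ and a continuous positive probability density $f$ on $[0,1]$, and put $d\mu=f\,dt$. Unless other endpoints are shown, an *interval* is a set $[a,b)$ with $b<1$, or $[a,1]$.

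A knot sequence is any finite set of points of $(0,1)$, each with multiplicity at most $r$. It divides $[0,1]$ into intervals $I_1,I_2,\dots$, called *cells*, of lengths $d_1,d_2,\dots$. Let $S$ be the space of splines of degree less than $r$ with these knots. Let $N(t)=(N_i(t))$ be its B-spline basis, and write $u=\sum c_i(u)N_i$ for $u\in S$.

Let $\kappa_i$ be the length of the support of $N_i$. Choose a longest cell $I_{\ell(i)}$ in this support and call its length $h_i$, so that $h_i\le\kappa_i\le rh_i$. The *local spacing* at $s$ is
$$h(s)=\min\{h_i:N_i(s)\neq0\}.$$
It is at least the length of the cell containing $s$, and it equals $h$ for knots with equal spacing $h$. The projection kernel is
$$K(s,t)=N'(s)M^{-1}N(t),\qquad M=\int NN'\,d\mu .$$

Throughout, $C,c>0$ and $q,\gamma\in(0,1)$ depend only on $r$, $f$ and the constant $A$ of section 3, unless stated otherwise. They may change from line to line. We use four known facts; for the first two see de Boor (2001).

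**Property 1.** The $N_i$ are nonnegative and sum to one. Each is supported on at most $r$ consecutive cells, and $r$ consecutive B-splines are nonzero on each cell.

**Property 2.** $|c_i(u)|\le C\sup_{I_{\ell(i)}}|u|$. This follows from the de Boor–Fix formula at the midpoint of $I_{\ell(i)}$ and Markov's inequality. Consequently $\sum\kappa_ic_i(u)^2\le C\int u^2dt$.

**Property 3** (Shadrin, 2001; see Passenbrunner and Shadrin, 2014, Theorem 5.1). The matrix $G_0=(\kappa_i^{-1}\int N_iN_j\,dt)$ satisfies $\|G_0^{-1}\|_\infty\le C_r$ for every knot sequence.

**Property 4** (Demko, 1977). An invertible band matrix $G$ satisfies $|(G^{-1})_{ij}|\le Cq^{|i-j|}$, with constants depending only on the bandwidth and on bounds for $\|G\|_\infty$ and $\|G^{-1}\|_\infty$.

Put $N_i^*=\sum_j(M^{-1})_{ij}N_j$, so that $\int N_i^*u\,d\mu=c_i(u)$ for $u\in S$. Write $|u|_\ell=\sup_{I_\ell}|u|$. The next lemma is essentially known from Passenbrunner and Shadrin (2014) and Keryan and Passenbrunner (2020).

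**Lemma 2.1.** For every knot sequence, $|N_i^*|_\ell\le Cq^{|\ell-\ell(i)|}/\max(h_i,d_\ell)$.

*Proof.* Let $G=(\kappa_i^{-1}M_{ij})$. Suppose $Ga=y$ with $\|y\|_\infty\le1$, and put $u=\sum a_jN_j$. By Property 2,
$$\int u^2d\mu=\sum\kappa_ia_iy_i\le C\|u\|_{L_2},$$
so $\|u\|_{L_2}\le C$. Fix $\rho>0$. If $\kappa_i\ge\rho$, then $|(G_0a)_i|\le C\rho^{-1/2}$. If $\kappa_i<\rho$ and $x$ is in the support of $N_i$, then
$$|f(x)(G_0a)_i-y_i|\le\mathrm{osc}_f(\rho)\|a\|_\infty ,$$
where $\mathrm{osc}_f$ is the modulus of continuity of $f$. Property 3 now gives
$$\|a\|_\infty\le C\big(1+\rho^{-1/2}+\mathrm{osc}_f(\rho)\|a\|_\infty\big).$$
Taking $\rho$ small shows that $\|G^{-1}\|_\infty\le C$. By Property 4 and the symmetry of $M$,
$$|(M^{-1})_{ij}|\le Cq^{|i-j|}/\max(\kappa_i,\kappa_j).$$
If $N_j$ is nonzero on $I_\ell$, then $\kappa_j\ge d_\ell$ and $|i-j|\ge|\ell-\ell(i)|-r$. □

## 3. Equivalent kernels for least squares splines

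Let $\mu_n$ be the empirical measure of the design, and put
$$\langle u,v\rangle_n=\int uv\,d\mu_n,\qquad \|u\|_n^2=\langle u,u\rangle_n,\qquad Q(\varphi)=\int\varphi\,d(\mu_n-\mu).$$
Call $s$ *estimable* if every $u\in S$ with $\|u\|_n=0$ vanishes at $s$. Design points are always estimable. For estimable $s,t$ define
$$K^{LSS}(s,t)=N'(s)M(n)^-N(t),\qquad M(n)=\int NN'\,d\mu_n .$$
This does not depend on the choice of generalized inverse, and every least squares fit satisfies (1.1) at estimable $s$.

Given $\delta>0$ and $0\le\alpha\le\frac12$, let $\omega(x)=\max(\delta,\delta^{1-\alpha}x^\alpha)$. Our assumptions concern only the design. For some $A\ge1$:

(3.1) Every interval $J$ satisfies $|\mu_n(J)-\mu(J)|\le A\,\omega(|J|)$.

(3.2) Every interval $J$ with $|J|\ge\delta$ and every polynomial $\pi$ of degree less than $r$ satisfy $|J|\sup_J\pi^2\le A\int_J\pi^2d\mu_n$.

**Lemma 3.1.** There are $L_0$ and $A$, depending only on $r$ and $f$, such that (3.1) and (3.2) hold in each of the following cases.

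(a) Any design, with $\alpha=0$ and $\delta=L_0D$, where $D=\sup_J|\mu_n(J)-\mu(J)|$.

(b) The midpoint design $t_i=(i-\frac12)/n$ with $f=1$, $\alpha=0$ and $\delta=r/n$.

(c) An independent sample of size $n\ge2$ from $f$, with $\alpha=\frac12$ and $\delta=L_0n^{-1}\log n$, with probability at least $1-n^{-2}$.

A cell is *long* if its length is at least $\delta$, and *short* otherwise. Let $\nu(s)$ be the number of long cells up to and including the cell containing $s$. Write $K_s=K(s,\cdot)$. The main result is the following.

**Theorem 3.1.** Assume (3.1) and (3.2). For every knot sequence, every $s$ with $h(s)\ge\delta$ is estimable. If $h(s),h(t)\ge\delta$, then
$$|K^{LSS}(s,t)-K(s,t)|\le C\gamma^{|\nu(s)-\nu(t)|}\,\frac{\omega(h(s)\wedge h(t))}{h(s)h(t)}\tag{3.3}$$
and
$$|K^{LSS}(s,t)-K(s,t)+Q(K_sK_t)|\le C\gamma^{|\nu(s)-\nu(t)|}\,\frac{\delta}{h(s)h(t)}.\tag{3.4}$$

For equal spacing and a uniform design, (3.3) gives (1.2) with an additional factor $\gamma^{|s-t|/h}$. For a random design and $h(s)=h(t)=h\ge\delta$, the scaled error is $O(\sqrt{\log n/(nh)})$, simultaneously over all knot sequences. By (3.4) it is then linear in $\mu_n-\mu$ up to $O(\log n/(nh))$.

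**Corollary 3.1.** For the midpoint design, (1.3) holds for every knot sequence and all $i,j$.

The assumptions of Theorem 3.1 are also necessary.

**Theorem 3.2.** Fix a design, $\delta$ and $\alpha$. Suppose that, for every knot sequence, all points with $h(s)\ge\delta$ are estimable and all pairs of such points satisfy
$$|K^{LSS}(s,t)-K(s,t)|\le C_0\,\frac{\omega(h(s)\wedge h(t))}{h(s)h(t)}.$$
Then (3.1) and (3.2) hold, with $A$ depending only on $C_0$, $r$ and $f$.

Where the knots are simple and equally spaced, the interior rate is much better than (1.2). Let $K^R$ be the kernel of the $L_2(\mathbb R)$ projection onto splines of order $r$ with simple integer knots. Let $\bar B_p$ be the periodic Bernoulli function, and put $\Delta_j\varphi=\varphi(j+)-\varphi(j-)$.

**Theorem 3.3.** Take the midpoint design, $nh\ge r$ and an integer $L\ge1$. Suppose $[a-Lh,a+Lh]\subset(0,1)$, and that the knots in this interval are exactly the simple knots $a+jh$, $|j|\le L$. The other knots are arbitrary. Then for $|x|,|y|\le L/2$,
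$$hK^{LSS}(a+hx,a+hy)=K^R(x,y)+\frac{(-1)^r}{r!\,(nh)^r}\sum_{j\in\mathbb Z}\bar B_r(\theta_j)\,\Delta_j\varphi_{xy}^{(r-1)}+O\big((nh)^{-r-1}+\gamma^L\big),$$
where $\theta_j=n(a+jh)+\frac12$ and $\varphi_{xy}(z)=K^R(x,z)K^R(y,z)$.

For cubic splines with knots at multiples of $1/n$ we have $\bar B_4(\theta_j)=7/240$. Integration by parts turns the correction into
$$\frac{7}{2880\,(nh)^4}\int\partial_z^2K^R(x,z)\,\partial_z^2K^R(y,z)\,dz ,$$
which is positive for $x=y$. Thus, in this case and up to the exponential term, the exact interior rate is $(nh)^{-4}$ rather than $(nh)^{-1}$. For periodic splines with equal spacing, Schwarz and Krivobokova (2016, section 3) noted a difference of order $(nh)^{-r}$ between the symbols of the two Gram matrices.

The proofs are in Appendix A.

## 4. Asymptotics

In this section the design and the knots are regarded as fixed. Put
$$\tilde g(s)=\frac1n\sum K(s,t_i)Y_i,\qquad V(s)=\frac{\sigma^2K(s,s)}{n}.$$

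**Theorem 4.1.** Assume (3.1) and (3.2). For every knot sequence and every $s$ with $h(s)\ge\delta$,
$$\Big|\frac{\operatorname{Var}\hat g(s)}{V(s)}-1\Big|\le C\,\frac{\omega(h(s))}{h(s)},\qquad \frac{\operatorname{Var}(\hat g(s)-\tilde g(s))}{V(s)}\le C\,\frac{\delta}{h(s)}.$$

Both bounds tend to zero under the single local condition $h(s)/\delta\to\infty$. The bias is controlled by the Lebesgue function $\Lambda(s)=n^{-1}\sum|K^{LSS}(s,t_i)|$, since
$$|E\hat g(s)-g(s)|\le(1+\Lambda(s))\inf_{u\in S}\|g-u\|_\infty .$$
Here the short cells do matter. Let $m$ be the largest number of design points in a run of consecutive short cells, with $m=0$ if all cells are long.

**Theorem 4.2.** Under the assumptions of Theorem 4.1,
$$\frac1n\sum_{i=1}^n|K^{LSS}(s,t_i)-K(s,t_i)|\le C\,\frac{\omega(h(s))+\sqrt{\delta m/n}}{h(s)},\qquad \Lambda(s)\le C\Big(1+\frac{\sqrt{\delta m/n}}{h(s)}\Big).$$

For the midpoint design the second bound is $C(1+\sqrt m/(nh(s)))$, and it is attained.

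**Theorem 4.3.** Take the midpoint design and $\delta=r/n$. Let $H\ge r$ and $P\ge1$ be integers with $H+(P+1)(r-1)+r\le n$. There are simple knots and a point $s$ such that
$$m=(P+1)(r-1),\qquad H\le nh(s)\le H+1,\qquad \Lambda(s)\ge c\,(1+\sqrt m/H).$$

For $n\ge8r$ and $r\le H\le n/2$ we may take $m$ of order $n$. The worst value of $\Lambda(s)$ over knots with $H\le nh(s)\le H+1$ therefore has exact order $1+\sqrt n/H$. So the kernel approximation at $s$ needs only $h(s)\gg n^{-1}$, but a bound on $\Lambda(s)$ that is independent of the other knots needs $h(s)\gtrsim n^{-1/2}$.

Slightly more than one observation per cell removes this effect. The result is a discrete counterpart of Shadrin's theorem.

**Theorem 4.4.** Take the midpoint design, $0<\epsilon\le1$ and $n\ge r(1+\epsilon)/\epsilon$. Suppose the knots are simple and every cell has length at least $(1+\epsilon)/n$. Then $M(n)$ is nonsingular, and for all $s\in I_k$ and $t\in I_\ell$,
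$$|K^{LSS}(s,t)-K(s,t)|\le\frac{C\gamma^{|k-\ell|}}{n\,h(s)h(t)},\qquad\Lambda(s)\le C,$$
where $C$ and $\gamma$ depend only on $r$ and $\epsilon$.

The number $1+\epsilon$ cannot be replaced by 1, because the knots $j/n$ give $\dim S=n+r-1>n$. The proofs are in Appendix B.

## 5. Some remarks

1. *Variable knots and design.* Remark 3 of Huang and Studden (1992, section 5) suggests a rescaled kernel for knots and design points generated by densities. Theorem 3.1 gives a rigorous approximation, the weighted projection kernel, without a knot density and up to the boundary. The theorem is deterministic, so it also covers the weight function when the knots are selected from the responses. The variance and bias statements do not extend to such knots.

2. *The rate for general knots.* For the midpoint design there are intervals $J$ of approximately any length between $r/n$ and $1/2$ with $|\mu_n(J)-\mu(J)|\ge1/(2n)$. Put $r$-fold knots at the ends of $J$. By (A.7) below, the error on $J\times J$ is then at least $c/(n|J|^2)$ somewhere. So the order in (1.3) is attained, and the higher rate of Theorem 3.3 needs a restriction on the nearby knots.

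3. *Limitations.* We do not treat densities that vanish, and we do not determine how the constants depend on $r$ or $\epsilon$.

## Appendix A.

This appendix proves the results of section 3. Let $\pi$ be a polynomial of degree at most $2r-2$, and let $J$ have left endpoint $a$. Write $\pi(y)=\pi(a)+\int_a^y\pi'$ and use $\int_J|\pi'|\le C\sup_J|\pi|$. Then (3.1) gives the Koksma type inequality
$$|Q(\pi1_J)|\le C\,\omega(|J|)\sup_J|\pi|.\tag{A.1}$$
The function $\omega(x)$ is nondecreasing, $\omega(x)/x$ is nonincreasing, and
$$\omega(x)^2\le\delta\max(x,\delta).\tag{A.2}$$

*Proof of Lemma 3.1.* Suppose (3.1) holds with $A=1$ and $\delta=\delta_0$. For $\deg\pi<r$, (A.1) gives
$$\int_J\pi^2d\mu_n\ge\big(c|J|-C\omega(|J|)\big)\sup_J\pi^2 .$$
By (A.2), both assumptions then hold with $\delta=L_0\delta_0$ for a large constant $L_0$. This proves (a).

In (b) we have $D\le1/n$. Intervals with $r\le n|J|\le L_0$ contain $r$ consecutive design points, so Lagrange interpolation gives (3.2) for them too.

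For (c), divide $[0,1]$ into $n$ intervals of $\mu$-measure $1/n$. Apply Bernstein's inequality to the at most $n^2$ unions of consecutive ones. With probability at least $1-n^{-2}$, all of them satisfy
$$|\mu_n(J)-\mu(J)|\le C\big(\sqrt{|J|\log n/n}+\log n/n\big).$$
Any interval lies between two such unions (the inner one possibly empty) whose $\mu$-measures differ by at most $2/n$. So we may take $\delta_0=Cn^{-1}\log n$. □

Put $\|u\|_\ell^2=\int_{I_\ell}u^2d\mu_n$, taken to be zero if there is no cell $I_\ell$. In proving Theorems 3.1, 4.1 and 4.2 we use (3.2) only through its weaker consequence
$$d_\ell|u|_\ell^2\le A\sum_{|k-\ell|\le A}\|u\|_k^2\qquad\text{for all long }I_\ell\text{ and all }u\in S.\tag{A.3}$$
Let
$$R=\lceil A\rceil+r,\qquad [u]_\ell^2=\sum_{|k-\ell|\le R}\|u\|_k^2,\qquad \bar d_\ell=\max(d_\ell,\delta).$$
By (3.1), $\mu_n(I_\ell)\le C\bar d_\ell$.

Call the index $i$ *long* if $h_i\ge\delta$. Every B-spline that is nonzero on a long cell has a long index. If $i$ is long and $N_i$ is nonzero on $I_\ell$, then Property 2 and (A.3) give
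$$h_i\ge\bar d_\ell,\qquad h_ic_i(u)^2\le C[u]_\ell^2,\qquad\|N_i\|_n^2\le Ch_i .\tag{A.4}$$
In particular $c_i(u)=0$ whenever $\|u\|_n=0$. Hence there is $\hat N_i\in S$ with $\langle\hat N_i,u\rangle_n=c_i(u)$ for all $u\in S$. Fix such a spline and put
$$e_i=\hat N_i-N_i^*,\qquad b_i=\sqrt\delta/h_i .$$

**Lemma A.1.** If $i$ is long and $u\in S$, then
$$|\langle e_i,u\rangle_n|\le Cb_i\sum_\ell q^{|\ell-\ell(i)|}\|u\|_\ell .$$

*Proof.* Write $u=v+w$, where $v=\sum_{j\text{ long}}c_j(u)N_j$. By (A.4),
$$|v|_\ell\le C\bar d_\ell^{\,-1/2}[u]_\ell .$$
It follows that $\|w\|_\ell\le\|u\|_\ell+\|v\|_\ell\le C[u]_\ell$. Moreover, $w$ vanishes on every long cell. No bound on the coefficients of $w$ will be needed.

Since $c_i(u)=c_i(v)=\int N_i^*v\,d\mu$, we have
$$\langle e_i,u\rangle_n=-Q(N_i^*v)-\langle N_i^*,w\rangle_n .$$
By (A.1) and (A.2), the cell $I_\ell$ contributes to the first term at most
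$$C\omega(d_\ell)\,|N_i^*|_\ell\,\bar d_\ell^{\,-1/2}[u]_\ell\le C\sqrt\delta\,|N_i^*|_\ell\,[u]_\ell .$$
Only short cells contribute to the second term. Each contributes at most
$$|N_i^*|_\ell\,\mu_n(I_\ell)^{1/2}\|w\|_\ell\le C\sqrt\delta\,|N_i^*|_\ell\,[u]_\ell .$$
Now apply Lemma 2.1 and sum over $\ell$. □

Let $U_p=\{t:\nu(t)=p\}$. This set consists of the $p$-th long cell, if $p\ge1$, and the run of short cells that follows it. Let $\nu_i$ be the value of $\nu$ on $I_{\ell(i)}$. The next proof adapts the truncation argument of Demko (1977), cutting only at long cells.

**Lemma A.2.** If $i$ is long, then $\|e_i1_{U_p}\|_n\le Cb_i\gamma^{|p-\nu_i|}$ for all $p$.

*Proof.* Write $e=e_i$, $b=b_i$, $\ell_0=\ell(i)$ and $T(\ell)=\sum_{k\ge\ell}\|e\|_k^2$. Lemma A.1 with $u=e$ gives $\|e\|_n\le Cb$.

Let $I_\ell$ be long, with $\ell>\ell_0$. Let $u$ be the sum of those terms $c_j(e)N_j$ for which $N_j$ is nonzero on some $I_k$ with $k\ge\ell$. Then $u=e$ on these cells. To the left of $I_\ell$, only the $r$ B-splines that are nonzero on $I_\ell$ contribute to $u$. Thus $u=0$ on $I_k$ for $k\le\ell-r$, and (A.4) gives $\sum_{k<\ell}\|u\|_k^2\le C[e]_\ell^2$. By Lemma A.1,
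$$T(\ell)=\langle e,u\rangle_n-\sum_{\ell-r<k<\ell}\int_{I_k}eu\,d\mu_n\le Cbq^{\ell-\ell_0}\big(T(\ell)^{1/2}+[e]_\ell\big)+C[e]_\ell^2 .$$
Therefore $T(\ell)\le C_1\big(b^2q^{2(\ell-\ell_0)}+[e]_\ell^2\big)$. Now $T(\ell+R+1)\le T(\ell)$ and $[e]_\ell^2=T(\ell-R)-T(\ell+R+1)$. With $\theta=C_1/(1+C_1)<1$ we obtain
$$T(\ell+R+1)\le\theta\,T(\ell-R)+b^2q^{2(\ell-\ell_0)} .$$

Let $\ell_j$ be the index of the $j(2R+1)$-th long cell after $I_{\ell_0}$, as long as it exists. Put $a_0=\|e\|_n^2$ and $a_j=T(\ell_j+R+1)$. Then $T(\ell_j-R)\le a_{j-1}$, so
$$a_j\le\theta a_{j-1}+b^2q^{2j}.$$
Hence $a_j\le Cb^2\theta_1^j$ for some $\theta_1<1$. If $j\ge1$ and $p-\nu_i\ge j(2R+1)+R+1$, then $\|e1_{U_p}\|_n^2\le a_j$. This proves the lemma for $p\ge\nu_i$. The same argument to the left of $I_{\ell_0}$ handles $p<\nu_i$. □

**Proposition A.1.** If $i$ and $j$ are long, then
$$\langle\hat N_i,\hat N_j\rangle_n-(M^{-1})_{ij}=-Q(N_i^*N_j^*)+\langle e_i,e_j\rangle_n ,$$
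where
$$|Q(N_i^*N_j^*)|\le C\gamma^{|\nu_i-\nu_j|}\frac{\omega(h_i\wedge h_j)}{h_ih_j},\qquad|\langle e_i,e_j\rangle_n|\le C\gamma^{|\nu_i-\nu_j|}\frac{\delta}{h_ih_j}.$$

*Proof.* Expand $\langle e_i,e_j\rangle_n$ and use
$$\langle\hat N_i,N_j^*\rangle_n=(M^{-1})_{ij}=\int N_i^*N_j^*\,d\mu .$$
This gives the identity. The bound for $\langle e_i,e_j\rangle_n$ follows from Lemma A.2 and the Cauchy–Schwarz inequality on each $U_p$, after increasing $\gamma$.

For the other bound assume $h_i\le h_j$. By (A.1) and Lemma 2.1,
$$|Q(N_i^*N_j^*)|\le\frac C{h_j}\sum_\ell\frac{\omega(d_\ell)}{\max(h_i,d_\ell)}\,q^{|\ell-\ell(i)|+|\ell-\ell(j)|}.$$
The fraction in the sum is at most $\omega(h_i)/h_i$, and $|\nu_i-\nu_j|\le|\ell(i)-\ell(j)|$. □

*Proof of Theorem 3.1.* If $h(s)\ge\delta$, every $i$ with $N_i(s)\ne0$ is long. Hence $\hat K_s=\sum N_i(s)\hat N_i$ satisfies $\langle\hat K_s,u\rangle_n=u(s)$ on $S$, and $s$ is estimable. Also $K^{LSS}(s,t)=\hat K_s(t)$ for every estimable $t$. If $h(t)\ge\delta$, this equals $\langle\hat K_s,\hat K_t\rangle_n$.

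Multiply the identity of Proposition A.1 by $N_i(s)N_j(t)$ and sum. In each nonzero term, $h_i\ge h(s)$ and $|\nu_i-\nu(s)|\le r$, and likewise for $j$ and $t$. The function $\omega(x\wedge y)/(xy)$ is nonincreasing in each variable, and $\delta\le\omega$. Both (3.3) and (3.4) follow. □

Lemma A.2 also gives, for $h(s)\ge\delta$,
$$\|(\hat K_s-K_s)1_{U_p}\|_n\le C\sqrt\delta\,\gamma^{|p-\nu(s)|}\sum_i\frac{N_i(s)}{h_i}\le\frac{C\sqrt\delta}{h(s)}\,\gamma^{|p-\nu(s)|}.\tag{A.5}$$

*Proof of Corollary 3.1.* Take $\delta=r/n$. If both local spacings are at least $\delta$, use (3.3). If $h(t_i)\ge\delta>h(t_j)$, then by (A.5) the error is at most
$$\sqrt n\,\|\hat K_{t_i}-K_{t_i}\|_n\le\frac C{h(t_i)}\le\frac{C\delta}{h(t_i)h(t_j)} .$$
The reverse case is symmetric. Finally suppose both spacings are less than $\delta$. The entries of a hat matrix are bounded by one, so $|K^{LSS}(t_i,t_j)|\le n$. Lemma 2.1 gives $|K(t_i,t_j)|\le C/h(t_i)$. Each bound is at most $C\delta/(h(t_i)h(t_j))$. □

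*Proof of Theorem 3.2.* Constants here may depend on $C_0$. Let $|J|\ge\delta$. Put $r$-fold knots at the endpoints of $J$ that lie in $(0,1)$, and use no other knots. Then $h(s)=|J|$ on $J$. On $J\times J$, the two kernels are the reproducing kernels of the polynomials of degree less than $r$ in $L_2(J,\mu)$ and $L_2(J,\mu_n)$.

Since $K(s,s)\le C/|J|$ and $\omega(|J|)\le|J|$, the hypothesis gives
$$\pi(s)^2\le K^{LSS}(s,s)\int_J\pi^2d\mu_n\le\frac C{|J|}\int_J\pi^2d\mu_n,\qquad s\in J.\tag{A.6}$$
This is (3.2). Both kernels reproduce constants, so
$$\int_J\!\int_J\big(K^{LSS}(s,t)-K(s,t)\big)\,d\mu_n(t)\,d\mu(s)=\mu(J)-\mu_n(J).\tag{A.7}$$
Consequently $|\mu_n(J)-\mu(J)|\le C\mu_n(J)\,\omega(|J|)/|J|$. By (A.2) there is a constant $L_1\ge1$ such that $\mu_n(J)\le2\mu(J)$ whenever $|J|\ge L_1\delta$. This gives (3.1) for such $J$.

A shorter interval is contained in one of length $L_1\delta$, unless $L_1\delta>1$. In either case both its measures are at most $C\delta$, which gives (3.1) for it as well. □

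*Proof of Theorem 3.3.* Change variables by $t=a+hz$. The design becomes a grid $\{z_i\}$ of spacing $1/\lambda$, where $\lambda=nh$. Put $\langle u,v\rangle_*=\lambda^{-1}\sum u(z_i)v(z_i)$. The cells in $[-L,L]$ are long. So evaluation at $x$ has a representer $\hat k_x\in S$ for this product, and the quantity to be expanded is $\langle\hat k_x,\hat k_y\rangle_*$.

Let $\varphi\in C^{r-2}(\mathbb R)$ be supported in $[-L,L]$ and piecewise polynomial of degree at most $2r-2$, with integer breakpoints. Repeated integration by parts gives the Euler–Maclaurin identity
$$Q_*(\varphi):=\frac1\lambda\sum_i\varphi(z_i)-\int\varphi=\sum_{p=r}^{2r-1}\frac{(-1)^{p-1}}{p!\,\lambda^p}\sum_j\bar B_p(\theta_j)\,\Delta_j\varphi^{(p-1)}.\tag{A.8}$$

The Gram matrix of the cardinal B-splines is a banded Toeplitz matrix with positive symbol. Hence the $j$-th B-spline coefficient of $K^R(x,\cdot)$ is $O(q^{|j-x|})$. Let $k_x$ be the part of this expansion formed by the B-splines supported in $[-L,L]$. Then $k_x\in S$, and the omitted coefficients have absolute sum $O(q^{L/2})$.

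By (3.2) and Property 2, any $u\in S$ agrees on $[-L,L]$ with a cardinal spline whose coefficients are $O(\|u\|_*)$. The reproducing property of $K^R$ and (A.8) therefore give
$$\int k_xu=u(x)+O(q^{L/2}\|u\|_*),\qquad Q_*(k_xu)=O(\lambda^{-r}\|u\|_*).$$
Thus $|\langle\hat k_x-k_x,u\rangle_*|\le C(\lambda^{-r}+q^{L/2})\|u\|_*$. Taking $u=\hat k_x-k_x$ yields
$$\|\hat k_x-k_x\|_*\le C(\lambda^{-r}+q^{L/2}).$$
Finally,
$$\langle\hat k_x,\hat k_y\rangle_*=k_x(y)+k_y(x)-\int k_xk_y-Q_*(k_xk_y)+\langle\hat k_x-k_x,\hat k_y-k_y\rangle_* .$$
The first three terms sum to $K^R(x,y)+O(q^{L/2})$. The last is $O(\lambda^{-2r}+q^L)$. By (A.8), the fourth is the stated correction up to $O(\lambda^{-r-1}+q^{L/2})$. □

## Appendix B.

*Proof of Theorem 4.1.* The two variances are $\sigma^2K^{LSS}(s,s)/n$ and $\sigma^2\|\hat K_s-K_s\|_n^2/n$. By the reproducing property,
$$N_i(s)^2\le K(s,s)\int N_i^2d\mu\le Ch_iK(s,s).$$
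Hence $\big(\sum_iN_i(s)h_i^{-1/2}\big)^2\le CK(s,s)$. If $N_i(s)N_j(s)\ne0$, then
$$\frac{\omega(h_i\wedge h_j)}{h_ih_j}\le\frac{\omega(h(s))}{h(s)}\,(h_ih_j)^{-1/2}.$$
The first assertion now follows from Proposition A.1. The second follows from the first inequality in (A.5) and $h_i^{-1}\le(h(s)h_i)^{-1/2}$. □

*Proof of Theorem 4.2.* Let $I_\ell$ be the $p$-th long cell. On it $h(t)\ge d_\ell$, and $\mu_n(I_\ell)\le Cd_\ell$. So (3.3) gives
$$\int_{I_\ell}|\hat K_s-K_s|\,d\mu_n\le C\gamma^{|p-\nu(s)|}\,\frac{\omega(h(s))}{h(s)}.$$
The short cells of $U_p$ have total $\mu_n$-measure at most $m/n$. By (A.5) and the Cauchy–Schwarz inequality, they contribute at most $C\gamma^{|p-\nu(s)|}\sqrt{\delta m/n}/h(s)$. Summing over $p$ proves the first bound.

For the second, $\omega(h(s))\le h(s)$, and Lemma 2.1 gives
$$\int|K_s|\,d\mu_n\le C\sum_iN_i(s)\sum_\ell q^{|\ell-\ell(i)|}\frac{\bar d_\ell}{\max(h_i,d_\ell)}\le C.\qquad\square$$

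*Proof of Theorem 4.3.* Rescale to $[0,n]$, so that the design points are the half-integers. Put $\eta=1/(2\sqrt P)$. Place knots of multiplicity $r-1$ at
$$z_0=H+\tfrac12-\eta,\qquad z_j=H+j(r-1),\quad1\le j\le P+1.$$
The splines are then the continuous piecewise polynomials. The first cell contains $H$ design points and the last contains at least $r$. Each of the $P+1$ cells between them is short and contains $r-1$ points. In particular $M(n)$ is nonsingular.

On $[z_j,z_{j+1}]$, Lagrange's formula gives
$$u(z_j)=\beta_ju(z_{j+1})+\sum_{z_j<t_i<z_{j+1}}a_iu(t_i),\qquad\beta_j=\prod_{z_j<t_i<z_{j+1}}\frac{z_j-t_i}{z_{j+1}-t_i}.\tag{B.1}$$
For $j\ge1$, symmetry gives $|\beta_j|=1$, and $c\le|a_i|\le C$. For $j=0$ we have $|a_i|\le C$ and $c\eta\le|\beta_0|\le C\eta$.

Let $\mathcal V$ be the space of vectors $y=(u(t_i))_{t_i>z_0}$ with $u\in S$. The first $m$ coordinates of $y$ are free, and the others are the values of an arbitrary polynomial of degree less than $r$. There is a unique $v\in\mathcal V$ with $u(z_0)=v\cdot y$. By (B.1):

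- its first $r-1$ coordinates are bounded;
- its next $P(r-1)$ coordinates have exact order $\eta$;
- the remaining part has Euclidean norm $O(\eta)$, as extrapolation to $z_{P+1}$ from the $r$ nearest points of the last cell shows.

Therefore $c\le\|v\|_2\le C$ and $\|v\|_1\ge c\sqrt P$.

Identify $u\in S$ with the pair $(\pi,y)$, where $\pi$ is its first polynomial piece. The only constraint is $\pi(z_0)=v\cdot y$. Let $(\pi,y)$ now represent evaluation at $z_0$ for the product $\sum u(t_i)\tilde u(t_i)$. Its values at the design points are the weights of $\hat g(z_0)$. It is orthogonal to every pair $(0,\tilde y)$ with $v\cdot\tilde y=0$, so
$$y=\pi(z_0)\,v/\|v\|_2^2 .$$
Testing with the pair $(1,v/\|v\|_2^2)$ gives
$$\pi(z_0)=\max_{u\ne0}\frac{u(z_0)^2}{\sum u(t_i)^2}\ge\frac1{H+\|v\|_2^{-2}}\ge\frac cH .$$
Hence $\Lambda(z_0)\ge\|y\|_1\ge c\sqrt P/H$.

Take $s$ slightly to the left of $z_0$. Split each knot into $r-1$ nearby simple knots, keeping the first and last cells unchanged. No design point is a knot and $M(n)$ is nonsingular, so $\Lambda$ changes arbitrarily little. The value of $m$ is unchanged, and $h(s)$ is the length of the first cell. Since always $\Lambda\ge1$, the theorem follows. □

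*Proof of Theorem 4.4.* Condition (3.1) holds with $\alpha=0$ and $\delta=1/n$, and with this $\delta$ all cells are long. By Theorems 3.1 and 4.2, it suffices to verify (A.3) with $A=A(r,\epsilon)$. Rescale to $[0,n]$. For cells of length at least $r$, use Lemma 3.1(b).

Let $I$ be a shorter cell, and put $T=r(1+\epsilon)/\epsilon$. Choose an interval in $[0,n]$ of length $T$ containing $I$. Move each end outward by at most $1+\epsilon$, so that the knots cut the resulting interval $W$ into pieces of length at least $1+\epsilon$. Let $w_0<\dots<w_k$ be the endpoints of these pieces. Then $T\le|W|\le T+4$ and $k\le|W|/(1+\epsilon)$. The number of design points in the interior of $W$ is at least
$$|W|-1\ge k+\frac{\epsilon|W|}{1+\epsilon}-1\ge k+r-1 .$$
Each piece contains a design point at distance at least $\epsilon/2$ from both its ends. Select one such point in each piece, and $r-1$ further design points in the interior of $W$. Order them as $x_1<\dots<x_{k+r-1}$. Counting the points on either side of each $w_j$ shows that
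$$x_i\le w_i-\frac\epsilon2\quad(i\le k),\qquad x_i\ge w_{i-r}+\frac\epsilon2\quad(i\ge r).$$
We also have
$$x_i\in[w_0,w_k],\qquad x_{i+1}-x_i\ge1,\qquad w_j-w_{j-1}\ge1+\epsilon,\qquad w_k-w_0\le T+4.$$

Up to translation, these inequalities define a compact set of configurations for each of the finitely many possible $k$. In every such configuration, the $i$-th B-spline of the spline space on $[w_0,w_k]$ is positive at $x_i$. By the Schoenberg–Whitney theorem (de Boor, 2001), the collocation matrix is nonsingular. It depends continuously on the configuration, so its inverse is bounded in terms of $r$ and $\epsilon$. Thus
$$\sup_I|u|\le C\max_i|u(x_i)|,\qquad u\in S .$$
The points $x_i$ lie within $T+4$ cells of $I$, and $|I|<r$. This proves (A.3). □
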